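\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Exact rates of normal approximation for Mexican needlet coefficients with arbitrary centres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $d$ Mexican needlet coefficients of a circular Poisson field whose density is bounded above and below. The needlets belong to one resolution level and have arbitrary distinct centres; $\lambda$ is the effective sample size. We show that the total variation distance to the Gaussian vector with the same covariance is $O(\Delta)$, where $\Delta^2=\lambda^{-1}\sum_q\ell_q$ and $\ell_q$ is an explicit crowding index of the $q$-th centre. If $\lambda$ is large and the density is uniform (or is continuous and the level is high), the exact order is $\min\{1,\Delta\}$, already on convex sets. In these cases a cluster of $d\gg\lambda^{2/3}$ coefficients is asymptotically singular to its Gaussian counterpart, although the Wasserstein and $d_2$ distances have order $\sqrt{d/\lambda}$ for every choice of centres.
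\end{abstract}
\noindent\textit{AMS Subject Classification:} 60F05, 60G55, 42C40, 41A17.

\section{Introduction}

\subsection{Motivations}

Durastanti \cite{D} proved quantitative central limit theorems for Mexican needlet coefficients of a Poisson field on $\Sone$. If the total intensity is $R$, a needlet of level $j$ has effective sample size $\lambda=RB^{-j}$, and his bound for $d$ coefficients in the distance $d_2$ is $Cd/\sqrt\lambda$ plus a covariance term. It rests on the Stein--Malliavin inequality of \cite{PZ} and follows the treatment of standard spherical needlets in \cite{DMP}; see \cite{CD} for a recent extension.

Two features distinguish the Mexican needlets of Geller and Mayeli \cite{GM} from the standard ones. Their centres need not be cubature points, and nearly tight frames are obtained by placing the centres densely. Moreover, they are not band-limited, although Remark 2.1 of \cite{D} argues that their Gaussian frequency decay is in practice as good as compact support. We show that, taken together, these features limit any improvement of the central limit theorem. Crowded needlets have linear combinations which imitate needlets of a much finer level, and whose effective sample size is far smaller than $\lambda$.

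General high-dimensional results do not settle the matter. For well separated centres the Wasserstein upper bound $C\sqrt{d/\lambda}$ follows from Bonis \cite{Bo}; see also \cite{FSWW}. For convex sets, Fang and Koike \cite{FK} gave a fourth-moment bound with a factor $d^{1/4}$, and bounds without this factor appear in the recent preprints \cite{Li,Zh}. These convex-set bounds involve moments of the summands multiplied by $\Sigma^{-1/2}$, whereas here the covariance $\Sigma$ can be arbitrarily ill-conditioned. Their sharpness refers to the worst distribution of the summands, and says nothing about a given one. Total variation theorems such as \cite{BC} work in fixed dimension and with summands having an absolutely continuous component, while our jumps lie on a curve in $\mathbb R^d$.

\subsection{Main results}

Let $\ell_q$ be the largest integer $\ell$ such that at least $\ell^2$ centres, repeated periodically on the line, lie within $\ell B^{-j}$ of the $q$-th centre. Theorem \ref{main} states that the total variation distance and the convex distance to the Gaussian vector with the same covariance both have order
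\[
\min\Big\{1,\Big(\frac1\lambda\sum_{q=1}^d\ell_q\Big)^{1/2}\Big\}
\]
for every set of distinct centres. The upper bound needs only a density bounded above and below. The lower bounds, here and below, also need $\lambda$ large and a skewness condition, which holds for the uniform density at all levels and for continuous densities at high levels.

It follows that the central limit theorem holds in these distances, uniformly in the centres, exactly when $d=o(\min\{\lambda^{2/3},R^{1/2}\})$. In contrast, the distance $d_2$ used in \cite{D} has order $\sqrt{d/\lambda}$ whatever the centres are (Theorem \ref{wass}). Thus the factor $d$ in \cite{D} can be lowered to $\sqrt d$ and no further.

The proof combines three ingredients. The first is a Bernstein inequality governed by the local density of the centres. Its closest predecessor is Erd\'elyi's inequality \cite{E} for $d$ shifted Gaussians on the line, whose constant $C\sqrt d$ does not depend on the geometry. The second is a converse: the span of the needlets contains good approximations to many finer needlets. The third is a dimension-free smoothness estimate for the law of the coefficients. We make no attempt to obtain good numerical constants.

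\subsection{Plan of the paper}

Section \ref{prel} fixes notation and lists the results we quote. Section \ref{res} states the theorems, and Section \ref{proofs} contains their proofs, followed by the auxiliary lemmas. Section \ref{appl} treats frames with shrinking pixels.

\section{Preliminary results}\label{prel}

\subsection{The Mexican needlet framework}

Let $\rho$ be the uniform probability on $\Sone=\mathbb R/2\pi\mathbb Z$. Functions on $\Sone$ are real, $\|f\|$ is the $L^2(\rho)$ norm, and $\hat f(k)$ are the Fourier coefficients. Fix an integer $s\ge1$ and put $w(t)=t^{2s}e^{-t^2}$. For $a\ge1$ let
\[
\varphi_{a,y}(x)=\gamma_a^{-1}\sum_{k\in\mathbb Z}w(k/a)e^{ik(x-y)},\qquad \gamma_a^2=\sum_kw(k/a)^2\asymp a .
\]
Given $B>1$ and $j\geq0$, write $b=B^j$. The Mexican needlet of level $j$ and centre $y$ is a positive multiple of $\varphi_{b,y}$.

Clearly $\|\varphi_{a,y}'\|\le Ca$. Let $\Phi_{a,y}$ be the mean zero primitive of $a\varphi_{a,y}$. Since $w(t)$ and $w(t)/t$ are Schwartz functions, Poisson summation gives
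\begin{equation}\label{loc}
|\varphi_{a,y}(x)|+|\Phi_{a,y}(x)|\le C\sqrt a\,(1+a\operatorname{dist}(x,y))^{-2}.
\end{equation}
By Schur's test, if $y$ runs over a $1/a$-separated set, then
\begin{equation}\label{bessel}
\Big\|\sum_yc_y\varphi_{a,y}\Big\|^2+\Big\|\sum_yc_y\Phi_{a,y}\Big\|^2\le C\sum_yc_y^2 .
\end{equation}
A smooth function $f$ of mean zero vanishes somewhere, so that
\begin{equation}\label{nik}
\|f\|_\infty^2\le2\pi\|f\|\,\|f'\| .
\end{equation}

Fix distinct centres $x_1,\dots,x_d$ and let $V$ be the span of the $\varphi_{b,x_q}$. Its elements have mean zero, and
\begin{equation}\label{expsum}
\hat f(k)=w(k/b)P(k),\qquad P(k)=\sum_qc_qe^{-ikx_q}.
\end{equation}
A Vandermonde determinant shows that $\dim V=d$. The \emph{lifts} of $x_q$ are the points of $x_q+2\pi\mathbb Z\subset\mathbb R$.

\begin{definition}
The crowding index $\ell_q$ is the largest integer $\ell\geq1$ such that $[x_q-\ell/b,\,x_q+\ell/b]$ contains at least $\ell^2$ lifted centres.
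\end{definition}

This interval contains at most $d(1+\ell/(\pi b))$ lifts. Hence
\begin{equation}\label{ellmax}
1\le\ell_q\le\sqrt d+d/b .
\end{equation}

\subsection{Poisson fields and normal approximations}

Let $\nu=F\rho$ be a probability with $0<M_0\le F\le M_\infty$, and let $N$ be a Poisson random measure with control $R\nu$, $R\geq1$. Put $X(f)=R^{-1/2}\int f\,d(N-R\nu)$, and let $W$ be the isonormal Gaussian process on $L^2(\nu)$. With $\sigma_q^2=\int\varphi_{b,x_q}^2d\nu$, define
\[
Y=\big(X(\varphi_{b,x_q})/\sigma_q\big)_{q\le d},\qquad Z=\big(W(\varphi_{b,x_q})/\sigma_q\big)_{q\le d}.
\]
Thus $Y$ is the vector studied in \cite{D}, and $Z$ has the same covariance. Our lower bounds use the skewness condition
\begin{equation}\label{S}
\int\varphi_{a,y}^3\,d\nu\ge c_0\sqrt a\quad\text{for all }a\ge b,\ y\in\Sone,\tag{S}
\end{equation}
where $c_0>0$. For $F\equiv1$ it holds for all $j\ge0$: the integral equals $\gamma_a^{-3}\sum_{k,l}w(k/a)w(l/a)w((k+l)/a)$, and it suffices to keep $k,l\in[a,2a]$. For continuous $F$ it holds for all large $j$, because (\ref{loc}) gives $\int\varphi_{a,y}^3(F-F(y))d\rho=o(\sqrt a)$ uniformly in $y$.

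Constants $c,C>0$ depend only on $s,M_0,M_\infty$, and on $c_0$ when (\ref{S}) is assumed.

We write $d_{TV}$ and $d_c$ for the supremum of $|\PP(Y\in A)-\PP(Z\in A)|$ over Borel sets and over convex Borel sets. The distance $d_W$ is the supremum of $|\E g(Y)-\E g(Z)|$ over $1$-Lipschitz $g$. For $d_2$ one also requires that the Hessian of $g$ have operator norm at most $1$. Besides the Gaussian Poincar\'e inequality, we quote three results.

\begin{itemize}
\item[(T1)] (\cite{Rio}; see also \cite[Theorem 1]{Bo}.) If $\xi_i$ are i.i.d.\ and centred, with variance $v$, the quantile coupling with a standard normal $\zeta$ satisfies $\E(\sum_{i\le n}\xi_i-\sqrt{nv}\,\zeta)^2\le C\,\E\xi_1^4/v$.
\item[(T2)] (Poisson Poincar\'e inequality, \cite[Chapter 18]{LP}.) A square integrable functional satisfies $\Var\Theta(N)\le R\int\E(\Theta(N+\delta_x)-\Theta(N))^2\nu(dx)$.
\item[(T3)] (Matrix Bernstein inequality, \cite{Tr}.) If $A_i$ are independent symmetric $d\times d$ matrices with $0\le A_i\le rI$ and $\sum\E A_i\le I$, then
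\[
\PP\Big(\Big\|\sum(A_i-\E A_i)\Big\|_{op}\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2r(1+t/3)}\Big).
\]
\end{itemize}

A \emph{test function} on a Euclidean space is a smooth function which is bounded together with each derivative. A sub-probability measure $\mu$ is \emph{$A$-smooth} if $|\int\partial_u\phi\,d\mu|\le A|u|\,\|\phi\|_\infty$ for all vectors $u$ and test functions $\phi$.

\section{Exact rates of convergence to Gaussianity}\label{res}

Put
\[
\lambda=\frac Rb,\qquad\Delta^2=\frac1\lambda\sum_{q=1}^d\ell_q .
\]

\begin{theorem}\label{main}
For all $j$, $R$, $d$ and all distinct centres:
\begin{itemize}
\item[(i)] $d_c(Y,Z)\le d_{TV}(Y,Z)\le C\Delta$;
\item[(ii)] if (\ref{S}) holds and $\lambda\ge C$, then
\[
d_c(Y,Z)\ge c\min\{1,\Delta\},\qquad d_c(Y,Z)\ge1-\frac C{\Delta^2}-\frac C\lambda .
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{wass}
For all centres, $d_2(Y,Z)\le d_W(Y,Z)\le C\sqrt{d/\lambda}$. If (\ref{S}) holds and $\lambda\ge C$, then $d_2(Y,Z')\ge c\sqrt{d/\lambda}$ for every centred Gaussian vector $Z'$.
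\end{theorem}

\begin{corollary}\label{worst}
If (\ref{S}) holds and $\lambda\ge C$, then
\[
\sup_{x_1,\dots,x_d}d_{TV}(Y,Z)\asymp\sup_{x_1,\dots,x_d}d_c(Y,Z)\asymp\min\Big\{1,\ \frac{d^{3/4}}{\sqrt\lambda}+\frac d{\sqrt R}\Big\}.
\]
This order is attained by any $d$ distinct centres in an arc of length $B^{-j}$.
\end{corollary}

\begin{remark}
Take $F\equiv1$, such a cluster, and $\lambda^{2/3}\ll d\ll\lambda$. Then $d_W(Y,Z)\to0$, although there are convex sets whose probability tends to $1$ under the law of $Z$ and to $0$ under that of $Y$.
\end{remark}

\section{Proofs}\label{proofs}

Let $e=(e_1,\dots,e_d)$ be an $L^2(\nu)$-orthonormal basis of $V$, and put $S=X(e)$ and $G=W(e)\sim\mathcal N(0,I)$. The distances $d_{TV}$ and $d_c$ are the same for $(S,G)$ as for $(Y,Z)$. Let
\[
\Omega=\Omega(d)=C_*(b\sqrt d+d),
\]
with $C_*\geq1$ as in Lemma \ref{trace}. That lemma gives
\begin{equation}\label{geom}
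|e(x)|^2\le C\Omega,\qquad d^2\le\int|e|^4d\nu\le CR\Delta^2,\qquad\frac\Omega R\le\frac{C\Delta}{\sqrt\lambda}.
\end{equation}

\subsection{Proofs of Theorems \ref{main} and \ref{wass}}

\begin{proof}[Proof of Theorem \ref{main}(i)]
We may assume that $\Delta$ is small, so that $\lambda\ge\Delta^{-2}$ is large. Let $S_\tau$ be $R^{-1/2}$ times the compensated integral of $e$ for the control $\tau R\nu$, and let $G_\tau\sim\mathcal N(0,\tau I)$ be independent of it.

Suppose that a test function $\Psi$ satisfies $\|\nabla^3\Psi\|_{HS},\|\nabla^4\Psi\|_{HS}\le C$ everywhere. Differentiating $\E\Psi(S_\tau+G_{1/2-\tau})$ in $\tau$, and writing $h=e/\sqrt R$, we get
\begin{align*}
|\E\Psi(S_{1/2})-\E\Psi(G_{1/2})|
&\le R\sup_z\Big|\int\big[\Psi(z+h)-\Psi(z)-\partial_h\Psi(z)-\tfrac12\partial_h^2\Psi(z)\big]d\nu\Big|\\
&\le\frac C{\sqrt R}\Big\|\int e^{\otimes3}d\nu\Big\|_{HS}+\frac CR\int|e|^4d\nu .
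\end{align*}
By symmetry and orthonormality,
\[
\Big\|\int e^{\otimes3}d\nu\Big\|_{HS}^2=\iint\langle e(x),e(y)\rangle^3d\nu\,d\nu\le\iint|e(x)|^2\langle e(x),e(y)\rangle^2d\nu\,d\nu=\int|e|^4d\nu .
\]
Hence (\ref{geom}) yields
\begin{equation}\label{lind}
|\E\Psi(S_{1/2})-\E\Psi(G_{1/2})|\le C\Delta .
\end{equation}

In law, $S=S'+S''$ and $G=G'+G''$, where the summands are independent copies of $S_{1/2}$ and $G_{1/2}$. Let $\phi$ be a test function with $|\phi|\le1$. By Lemma \ref{smooth}, the law of $S'$ dominates a measure $\mu^{*4}*\mu'$ of mass at least $1-C/\lambda$, with $\mu$ $C$-smooth. By Lemma \ref{tensor}, (\ref{lind}) applies to $\Psi(z)=\int\phi(z+\cdot)\,d(\mu^{*4}*\mu')$. Therefore
\[
|\E\phi(S'+S'')-\E\phi(S'+G'')|\le C\Delta+C/\lambda\le C\Delta .
\]
The law of $G''$ is itself the fourth convolution power of a $C$-smooth measure. So (\ref{lind}) also gives $|\E\phi(S'+G'')-\E\phi(G'+G'')|\le C\Delta$. Take the supremum over $\phi$.
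\end{proof}

Both lower bounds use the following computation. Suppose that
\begin{equation}\label{skew}
\|g\|\le C,\qquad\|g\|_\infty^2\le Ca,\qquad\int g^3d\nu\ge c\sqrt a .
\end{equation}
Then $\E e^{iX(g)}=e^{-A_1-iA_2}$, where $0\le A_1\le C$ and
\[
A_2=R\int\Big(\frac g{\sqrt R}-\sin\frac g{\sqrt R}\Big)d\nu=\frac1{6\sqrt R}\int g^3d\nu+O\big((a/R)^{3/2}\big).
\]
If $a/R$ is small enough, then $A_2\asymp\sqrt{a/R}$, and so
\begin{equation}\label{sine}
-\E\sin X(g)\ge c\sqrt{a/R}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
First suppose that $\Omega/R\le\varepsilon_0$, a small constant. Take the functions $g_i=\langle u_i,e\rangle$ and the numbers $a_i\le\Omega$ of Lemma \ref{family}. Put $\beta_i=(a_i/\sum_la_l)^{1/2}$ and
\[
T(z)=\sum_i\beta_i\Big(\tfrac12\langle u_i,z\rangle^2-\tfrac12|u_i|^2-\sin\langle u_i,z\rangle\Big).
\]
This function is convex. By (\ref{sine}),
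\begin{equation}\label{gap}
\E T(G)=0,\qquad\E T(S)\ge c\Big(\sum_ia_i/R\Big)^{1/2}\ge c\Delta .
\end{equation}

The Bessel bound of Lemma \ref{family} gives $|\nabla T|\le CH$, where $H(z)=(1+\sum\beta_i^2\langle u_i,z\rangle^2)^{1/2}$ is convex. By duality it also gives $\sum g_i^2\le C|e|^2\le C\Omega$. Since $\E X(g_i)^4\le C$, Jensen's inequality yields $\E H(S)^4+\E H(G)^4\le C$. Thus $\Var T(G)\le C$. By (T2), Taylor's formula and $(\sum\beta_ig_i^2)^2\le(\sum\beta_i^2g_i^2)(\sum g_i^2)$,
\[
\Var T(S)\le2\E|\nabla T(S)|^2+\frac2R\int\Big(\sum\beta_ig_i^2\Big)^2d\nu\le C+\frac{C\Omega}R\le C .
\]
Chebyshev's inequality for the convex set $\{T\le\frac12\E T(S)\}$ gives $d_c\ge1-C/\Delta^2$. This proves both claims when $\Delta$ exceeds a large constant $C_1$.

Let $\Delta\le C_1$. Lemma \ref{coupling}, applied to the basis of Lemma \ref{trace}, gives a coupling with $\E|S-G|^2\le C\Delta^2$. The variable $\xi=T(S)-T(G)$ satisfies $|\xi|\le C(H(S)+H(G))|S-G|$, so $\|\xi\|_{L^{4/3}}\le C\Delta$. In particular $\E T(S)^2\le C$. Let $T_A$ be $T$ truncated to $[-A,A]$. By the inequalities of H\"older and Chebyshev,
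\[
\big|\E\xi-\E[T_A(S)-T_A(G)]\big|\le\E\big[|\xi|;\ |T(S)|\vee|T(G)|>A\big]\le C\Delta A^{-1/2}.
\]
For a large constant $A$, (\ref{gap}) now gives
\[
c\Delta\le\E[T_A(S)-T_A(G)]=\int_{-A}^A\big[\PP(T(G)\le t)-\PP(T(S)\le t)\big]dt\le2A\,d_c .
\]

Finally suppose that $\Omega(d)/R>\varepsilon_0$. As $\lambda$ is large, $\Omega(1)/R\le\varepsilon_0$, so some $d'<d$ has $\varepsilon_0/2\le\Omega(d')/R\le\varepsilon_0$. By (\ref{geom}), the configuration $x_1,\dots,x_{d'}$ has its own parameter $\Delta'\ge c\sqrt\lambda$. Passing to a subvector cannot increase $d_c$. Hence $d_c(Y,Z)\ge1-C/\lambda\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wass}]
Lemma \ref{coupling} gives $\E|Y-Z|^2\le Cdb/R$. For the lower bound use $z\mapsto d^{-1/2}\sum_q\sin z_q$. It is admissible for $d_2$ and has mean zero under the law of $Z'$. Apply (\ref{sine}) with $g=\varphi_{b,x_q}/\sigma_q$ and $a=b$.
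\end{proof}

\begin{proof}[Proof of Corollary \ref{worst}]
The upper bound follows from (\ref{ellmax}). For a cluster we have $\ell_q\ge\lfloor\sqrt d\rfloor$, and $\Delta^2\ge cd^2/R$ always holds by (\ref{geom}).
\end{proof}

\subsection{Auxiliary results on the span of the needlets}

\begin{lemma}\label{bern}
Let $t\ge1$, and let $U$ be spanned by some of the $\varphi_{b,x_q}$. Suppose that every interval of length $t/b$ contains at most $4t^2$ lifts of their centres. Then $\|f^{(r+1)}\|\le Cbt\|f^{(r)}\|$ for $f\in U$ and $r=0,1,2$.
\end{lemma}

\begin{proof}
We first prove an estimate of Tur\'an type for the sum $P$ in (\ref{expsum}). Split $\Sone$ into $m=\lceil2\pi b/t\rceil$ arcs of length $h=2\pi/m\le t/b$, and let $n$ be the largest number of centres of $U$ in one arc. Then $n\le4t^2$ and $D:=2nm\le Cbt$. Indeed, $m\le4\pi b/t$ if $m\ge2$, while $n\lfloor t/(2\pi b)\rfloor\le4t^2$ if $m=1$.

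Add points so that each arc has exactly $n$, and then add their mirror images in the midpoint of the arc. Call the resulting points $y_1,\dots,y_D$, with repetitions, and put $Q(z)=\prod_l(1-ze^{-iy_l})$. For $z=e^{-h+i\theta}$, the function $u(y)=\log|1-ze^{-iy}|$ has mean zero, and $|u''(y)|\le C(h^2+\operatorname{dist}(y,\theta)^2)^{-1}$. On an arc $I$, both the mean of $u$ and its average over the $2n$ points are within $h^2\sup_I|u''|$ of its value at the midpoint. Summing over the arcs gives $|\log|Q(z)||\le Cn$.

The product of $Q$ and $\sum_{k\ge0}P(k)z^k=\sum_qc_q/(1-ze^{-ix_q})$ is a polynomial of degree less than $D$. It is therefore a truncation of $Q(z)\sum_{0\le k<D}P(k)z^k$. Apply Parseval's identity on $|z|=e^{-h}$. Since a shift of $k$ only changes the complex coefficients $c_q$, we obtain, for every $k_0$,
\begin{equation}\label{turan}
\sum_{k\ge0}e^{-2hk}|P(k_0+k)|^2\le e^{Cn}\sum_{0\le k<D}|P(k_0+k)|^2 .
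\end{equation}

Take $k_0=\lceil b\rceil$, $L=k_0+D+bt\le Cbt$, $J=(L/b)^2\ge t^2$ and $v(k)=(k/b)^rw(k/b)$. We have $v\ge e^{-J}$ on $[k_0,L]$, so (\ref{turan}) gives
\[
\sum_{k\ge k_0}e^{-2hk}|P(k)|^2\le e^{C_2J}\sum_kv(k)^2|P(k)|^2 .
\]
If $k=\tau L$ and $\tau$ exceeds a large constant $\tau_0$, then
\[
(k/L)^2v(k)^2e^{2hk}\le\tau^2(\tau^2J)^{r+2s}e^{-2\tau^2J+2\tau J}\le e^{-C_2J}.
\]
Thus $\sum_{k>\tau_0L}k^2v^2|P|^2\le L^2\sum v^2|P|^2$. Negative $k$ are symmetric, and the terms with $|k|\le\tau_0L$ contribute at most $\tau_0^2L^2\sum v^2|P|^2$.
\end{proof}

\begin{lemma}\label{trace}
For a suitable constant $C_*$ we have $\|f^{(r+1)}\|\le\Omega\|f^{(r)}\|$ for $f\in V$ and $r=0,1,2$. The space $V$ has an $L^2(\rho)$-orthonormal basis $(f_i)$ with $\sum\|f_i'\|\le CR\Delta^2$. Moreover, (\ref{geom}) holds.
\end{lemma}

\begin{proof}
Order the centres so that $\ell_1\le\dots\le\ell_d$. Fix $i$ and put $t=\ell_i+1$. An interval of length $t/b$ which contains a lift of some $x_q$, $q\le i$, contains fewer than $t^2$ lifts, by the maximality of $\ell_q$. So Lemma \ref{bern} applies to the span of the first $i$ needlets. The case $i=d$ and (\ref{ellmax}) give the first claim.

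Let $(f_i)$ diagonalize the form $\|f'\|^2$ on $V$, with $\omega_i=\|f_i'\|$ nondecreasing. The min--max principle gives $\omega_i\le Cb\ell_i$, which is the second claim.

By (\ref{nik}) on the span of $f_1,\dots,f_i$, we have $\sum_{l\le i}f_l^2\le2\pi\omega_i$ pointwise. Therefore
\[
\int\Big(\sum_if_i^2\Big)^2d\rho\le2\sum_i\int f_i^2\sum_{l\le i}f_l^2\,d\rho\le4\pi\sum_i\omega_i\le CR\Delta^2 .
\]
The basis $e$ is obtained from $(f_i)$ by a matrix of norm at most $M_0^{-1/2}$, and $\int|e|^2d\nu=d$. This proves the first two parts of (\ref{geom}). The last follows from $\Omega/R=C_*(\sqrt d/\lambda+d/R)$, since $d\le\lambda\Delta^2$, $d^2\le CR\Delta^2$ and $\lambda\le R$.
\end{proof}

The next proof uses the shift-invariance idea of Borwein and Erd\'elyi \cite{BE}.

\begin{lemma}\label{low}
Let $k_0=\lfloor b/(7d)\rfloor$. Every $f\in V$ satisfies $\sum_{|k|>k_0}|\hat f(k)|^2\ge\frac12\|f\|^2$.
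\end{lemma}

\begin{proof}
As $\hat f(0)=0$, we may assume $k_0\ge1$. Put $m=2d(2k_0+1)$, so that $k_0+m\le b$. The sums $P$ with complex coefficients, restricted to $\{1,\dots,m\}$, form a space whose reproducing kernel has trace at most $d$. Hence some $l_0\in\{1,\dots,m\}$ satisfies $|P(l_0)|^2\le\frac dm\sum_{l=1}^m|P(l)|^2$ for all $P$.

By shift invariance, $|P(k)|^2\le\frac dm\sum_{|l|\le b}|P(l)|^2$ for $|k|\le k_0$. Summing over these $k$ gives $\sum_{|k|\le k_0}|P(k)|^2\le\sum_{k_0<|l|\le b}|P(l)|^2$. It remains to note that $w$ is even and increases on $[0,1]$.
\end{proof}

We turn to the converse direction.

\begin{lemma}\label{super}
Let $U$ be spanned by some of the $\varphi_{b,x_q}$. Suppose that $n\geq1$ lifts of their centres lie within $\sqrt n/(10b)$ of $y$. Then, for $a\ge b$, the $L^2(\rho)$ distance from $\varphi_{a,y}$ to $U$ is at most $Ca/(b\sqrt n)$.
\end{lemma}

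\begin{proof}
Let $g\perp U$ with $\|g\|=1$; we must bound $\langle g,\varphi_{a,y}\rangle$. The entire function $E(z)=\sum_kw(k/b)\hat g(k)e^{ikz}$ equals $\gamma_b\langle g,\varphi_{b,z}\rangle$ for real $z$, so it vanishes at the $n$ lifts. From $|k\operatorname{Im}z|\le k^2/(2b^2)+b^2(\operatorname{Im}z)^2/2$ we get $|E(z)|\le C\sqrt b\,e^{b^2(\operatorname{Im}z)^2/2}$.

Put $r=\sqrt n/(10b)$. Divide out the $n$ zeros and use the maximum principle on $|z-y|\le10r$. This gives
\[
|E(z)|\le C\sqrt b\,e^{n/2}(2/9)^n\le C\sqrt b\,2^{-n}\qquad(|z-y|\le r).
\]
Let $\tau\sim\mathcal N(0,\sigma^2)$ with $\sigma^2=2(b^{-2}-a^{-2})$, and let $p_k=\PP(|\tau+k\sigma^2|\le r)$. Since $\E[e^{k\tau};|\tau|\le r]=e^{k^2\sigma^2/2}p_k$,
\[
\E\big[E(y-i\tau);|\tau|\le r\big]=(a/b)^{2s}\sum_kp_k\,w(k/a)\hat g(k)e^{iky}.
\]
The last sum is thus at most $C\sqrt b\,2^{-n}$ in modulus. Markov's inequality gives $1-p_k\le C(1+|k|/b)/\sqrt n$. By Cauchy--Schwarz, replacing every $p_k$ by $1$ changes the sum by at most $Ca^{3/2}/(b\sqrt n)$. Divide by $\gamma_a\asymp\sqrt a$.
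\end{proof}

\begin{lemma}\label{family}
Assume (\ref{S}). There are finitely many $g_i\in V$ and $a_i\in[b,\Omega]$ such that each pair $(g_i,a_i)$ satisfies (\ref{skew}), and
\[
\sum_ia_i\ge cR\Delta^2,\qquad\Big\|\sum_ic_ig_i\Big\|^2\le C\sum_ic_i^2\quad\text{for all real }(c_i).
\]
\end{lemma}

\begin{proof}
Let $t_0$ be a large power of two, and put $\kappa=1/t_0$ and $\alpha=1/1200$. Until $t_0$ is fixed in Step 3, constants do not depend on it.

\emph{Step 1: heavy arcs.} Consider a power of two $t\ge t_0$ for which $I_t=\{q:t\le\ell_q<2t\}$ is nonempty. Split $\Sone$ into $m=\lceil2\pi b/(\alpha t)\rceil$ arcs of length $h=h_t\le\alpha t/b$. If $m\ge2$, then $h\ge\alpha t/(2b)$. Call an arc \emph{heavy} if it contains at least $bth/6$ centres, and let $E_t$ be the union of the heavy arcs.

For $q\in I_t$, at least $t^2$ lifts lie within $2t/b$ of $x_q$. The lifted arcs meeting this interval have total length at most $6t/b$, so one of them is heavy. Assign $q$ to it.

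All centres assigned to the same arc as $q$ have a lift within $5t/b$ of $x_q$, and there are fewer than $25t^2$ lifts within that distance. If $m\ge2$, this number is at most $Cbth$. If $m=1$, we get $d\lfloor5t/(\pi b)\rfloor<25t^2$, so $d\le Cbth$. In both cases an arc receives at most $Cbth$ indices. Hence
\begin{equation}\label{length}
\operatorname{length}(E_t)\ge c|I_t|/(bt).
\end{equation}

Retain $\lceil bth/6\rceil$ centres in each heavy arc. For large $t_0$ this is at most $bth/3$. Every $y\in E_t$ has at least $n=\lceil\alpha t^2/12\rceil$ retained lifts within distance $\alpha t/b\le\sqrt n/(10b)$. For $m\ge2$ they are supplied by the arc containing $y$, and for $m=1$ by at least $\alpha t/(2\pi b)$ full periods.

\emph{Step 2: nested subspaces.} Let $\mathcal Y_{t_0/2}$ be a maximal $1/b$-separated subset of $\{x_q:\ell_q<t_0\}$. Each of its points has fewer than $t_0^2$ centres within distance $1/b$, so
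\begin{equation}\label{base}
|\mathcal Y_{t_0/2}|\ge t_0^{-2}\,\#\{q:\ell_q<t_0\}.
\end{equation}
For a power of two $t\ge t_0/2$, let $U_t$ be spanned by the needlets centred at $\mathcal Y_{t_0/2}$ and at the points retained at scales $t'\le t$. Let $\Pi_t$ be the $L^2(\rho)$ projection onto $U_t$.

An interval of length $t/b$ meets at most $3t/(bh_{t'})$ lifted arcs of scale $t'$, so it contains at most $tt'$ lifts retained at that scale. In total it contains at most $2t^2+t+1\le4t^2$ lifted centres of $U_t$. By Lemma \ref{bern},
\begin{equation}\label{bernU}
\|f'\|\le Cbt\|f\|\qquad(f\in U_t).
\end{equation}

\emph{Step 3: the functions.} For $t$ as in Step 1, put $a_t=\kappa bt\in[b,\Omega]$ and let $\mathcal Y_t$ be a maximal $1/a_t$-separated subset of $E_t$. By (\ref{length}), $|\mathcal Y_t|\ge c\kappa|I_t|$. Put also $a_{t_0/2}=b$. Our family consists of the pairs $(\Pi_t\varphi_{a_t,y},a_t)$ with $y\in\mathcal Y_t$.

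For $t=t_0/2$ the projection does nothing, and (\ref{skew}) follows from (\ref{S}) and (\ref{loc}). For $t\ge t_0$ write $\varphi=\varphi_{a_t,y}$ and $g=\Pi_t\varphi$. Lemma \ref{super} gives $\|g-\varphi\|\le C\kappa$, while (\ref{nik}) and (\ref{bernU}) give $\|g\|_\infty^2\le Cbt$. Hence
\[
\int|g-\varphi|^3d\nu\le C\kappa^2\sqrt{bt}=C\kappa^{3/2}\sqrt{a_t},\qquad\int|\varphi|^3d\nu\le C\sqrt{a_t}.
\]
By H\"older's inequality, $\int g^3d\nu\ge(c_0-C\sqrt\kappa)\sqrt{a_t}$. Fix $t_0$ so that $C\sqrt\kappa\le c_0/2$. Then (\ref{skew}) holds. Together with (\ref{base}), the bound on $|\mathcal Y_t|$ gives $\sum_ta_t|\mathcal Y_t|\ge cb\sum_q\ell_q=cR\Delta^2$.

\emph{Step 4: the Bessel bound.} Let $f_t=\sum_{y\in\mathcal Y_t}c_{t,y}\varphi_{a_t,y}$ and $|c_t|^2=\sum_yc_{t,y}^2$. For $t'\le t$ we have $U_{t'}\subset U_t$. Integration by parts, (\ref{bernU}) and (\ref{bessel}) give
\[
|\langle\Pi_{t'}f_{t'},\Pi_tf_t\rangle|=\frac1{a_t}\Big|\Big\langle(\Pi_{t'}f_{t'})',\sum_yc_{t,y}\Phi_{a_t,y}\Big\rangle\Big|\le C\,\frac{t'}t\,|c_{t'}|\,|c_t| .
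\]
Summing over the powers of two $t',t$ yields $\|\sum_t\Pi_tf_t\|^2\le C\sum_t|c_t|^2$.
\end{proof}

\subsection{Auxiliary results on coupling and smoothness}

The first lemma is a mean square form of the dyadic construction of \cite{KMT}, combined with Haar expansions as in \cite{Ko}.

\begin{lemma}\label{coupling}
One can couple $X$ and $W$ so that $\E(X(f)-W(f))^2\le C\|f\|\,\|f'\|/R$ for all smooth $f$ with $\int f\,d\rho=0$.
\end{lemma}

\begin{proof}
Bisect the circle repeatedly into arcs $I$ of $\nu$-measure $2^{-l}$. Let $h_I$ equal $1$ and $-1$ on the two halves of $I$, and $0$ elsewhere. The variables $\zeta=W(1)$ and $\zeta_I=W(h_I)/\sqrt{\nu(I)}$ are independent standard normals.

Define $N(\Sone)$ as the Poisson quantile transform of $\zeta$. Given $N(I)=n$, define $N(h_I)$ as the quantile transform of $\zeta_I$ with the law of a sum of $n$ independent random signs. These counts determine a Poisson measure with control $R\nu$.

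The errors $N(\Sone)-R-\sqrt R\,\zeta$ and $N(h_I)-\sqrt{R\nu(I)}\,\zeta_I$, listed level by level, are martingale differences. Their second moments are bounded, by (T1) and $\E(\sqrt{N(I)}-\sqrt{R\nu(I)})^2\le1$; for the first error, split the Poisson variable into $\lceil R\rceil$ i.i.d.\ summands. If $f=\bar f+\sum c_Ih_I$ in $L^2(\nu)$, it follows that
\[
\E(X(f)-W(f))^2\le\frac CR\Big(\bar f^{\,2}+\sum_Ic_I^2\Big).
\]
Arcs of level $l$ have length at most $C2^{-l}$. By Bessel's inequality and the Poincar\'e inequality on each arc, level $l$ contributes at most $C\min\{2^l\|f\|^2,2^{-l}\|f'\|^2\}$ to $\sum c_I^2$. These terms sum to at most $C\|f\|\|f'\|$. Finally, $\bar f^{\,2}\le C\|f\|^2\le C\|f\|\|f'\|$.
\end{proof}

\begin{lemma}\label{tensor}
Let $\mu$ be $A$-smooth, let $\mu'$ be a sub-probability measure, and let $\phi$ be a test function with $|\phi|\le1$. Then $\Psi(z)=\int\phi(z+\cdot)\,d(\mu^{*k}*\mu')$ satisfies $\|\nabla^k\Psi\|_{HS}\le(2A)^k$.
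\end{lemma}

\begin{proof}
The distributional gradient of $\mu$ is a finite vector measure $\eta\,dm$ with $\int|\langle u,\eta\rangle|dm\le A|u|$. Let $\Theta$ be a vector-valued test function with $|\Theta|\le1$, let $M$ be a matrix with $\|M\|_{HS}=1$, and let $\zeta$ be a standard Gaussian vector. Then
\[
\Big|\Big\langle M,\int\nabla\Theta\,d\mu\Big\rangle\Big|\le\int|M\eta|\,dm=\sqrt{\frac\pi2}\ \E\int|\langle M^{\top}\zeta,\eta\rangle|\,dm\le2A .
\]
Apply this $k$ times, once for each factor $\mu$.
\end{proof}

The last lemma starts from integration by parts in the positions of the points, a classical device of Malliavin calculus for jump processes. This controls only high frequencies. Lower frequencies are then reached in finitely many steps by Stein's exchangeable pairs, expanded to higher order as in \cite{Bo}.

\begin{lemma}\label{smooth}
Suppose that $\Delta\le1$ and $\lambda\ge C$. There are sub-probability measures $\mu,\mu'$, with $\mu$ $C$-smooth, such that $\mu^{*4}*\mu'$ has mass at least $1-C/\lambda$ and is dominated by the law of $S_{1/2}$.
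\end{lemma}

\begin{proof}
Put $m_0=1$, $m_{i+1}=6m_i+1$ and $n=\lfloor M_0R/(16m_{12})\rfloor\asymp R$. Let $\theta_1,\dots,\theta_n$ be independent uniform points. Let $p$ be the law of $\xi=n^{-1/2}\sum_l\delta_{\theta_l}$, regarded as an element of the dual space $V^*$. By $\Delta\le1$ and (\ref{geom}),
\begin{equation}\label{small}
d\le\lambda,\qquad\Omega/n\le C\lambda^{-1/2}.
\end{equation}

\emph{Step 1: a scale of norms.} Let $K=\lambda^{1/8}$ and $L_i=K^i/\Omega$ for $0\le i\le12$. With $\tau$ uniform on $[-1,1]$, define Euclidean norms on $V$ by
\[
\|f\|_{(i)}^2=\E\|f(\cdot+L_i\tau)-f\|^2\asymp\sum_k\min\{1,k^2L_i^2\}|\hat f(k)|^2,
\]
and let $|\cdot|_i$ be the dual norms on $V^*$. Then
\begin{equation}\label{norms}
\|f\|_{(0)}\le\|f'\|/\Omega,\qquad\|f\|_{(i+1)}\le CK\|f\|_{(i)},\qquad\|f\|\le C\|f\|_{(12)} .
\end{equation}
The last inequality follows from Lemma \ref{low}, because $\Omega/(k_0+1)\le Cd^{3/2}\le CK^{12}$.

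Since $\|f''\|\le\Omega\|f'\|$, the frequencies $|k|\le2\Omega$ carry at least three quarters of $\|f'\|^2$. Hence $\|f'\|\le C\Omega\|f\|_{(i)}$ for every $i$. Applying (\ref{nik}) to $f(\cdot+y)-f$, we obtain
\begin{equation}\label{incr}
|f(x+y)-f(x)|^2\le C\Omega\|f\|_{(i)}^2\qquad(|y|\le L_i).
\end{equation}
We shall construct measures $\mu_i\le p^{*m_i}$, of mass at least $1-C\lambda^{-2}$, which are $C$-smooth for $|\cdot|_i$.

\emph{Step 2: the measure $\mu_0$.} Choose a basis of $V$ whose derivatives $g=(g_1,\dots,g_d)$ are orthonormal in $L^2(\rho)$, and use it to identify $V^*$ with $\mathbb R^d$. By (\ref{norms}), $\Omega|u|\le|u|_0$. By (\ref{nik}) and Lemma \ref{trace}, $|g|^2\le2\pi\Omega$ and $|g'|^2\le2\pi\Omega^3$. Put
\[
\Gamma=\frac1n\sum_lg(\theta_l)g(\theta_l)^{\top},\qquad\Gamma_1=\frac1{n\Omega^2}\sum_lg'(\theta_l)g'(\theta_l)^{\top},
\]
and $\chi=\min\{1,(2-4\|\Gamma-I\|_{op})_+\}$. We have $\E\Gamma=I$ and $\E\Gamma_1\le I$. By (T3) and (\ref{small}),
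\[
\PP(\chi<1)\le2\lambda e^{-c\sqrt\lambda}\le C\lambda^{-2},\qquad\E\|\Gamma_1\|_{op}^2\le C .
\]
Define $\mu_0\le p$ by $\int\phi\,d\mu_0=\E[\chi\phi(\xi)]$.

Given $u$, let $z=\chi\Gamma^{-1}u$, with $z=0$ where $\chi=0$. Let $v_k=n^{-1/2}\langle g(\theta_k),z\rangle$, and write $\partial_k=\partial/\partial\theta_k$. Then $v$ is a Lipschitz vector field on $(\Sone)^n$, and $\sum_kv_k\partial_k\xi=\Gamma z=\chi u$. Thus
\[
\int\partial_u\phi\,d\mu_0=-\E[\phi(\xi)\operatorname{div}v].
\]
By Parseval's identity on the torus,
\[
\E(\operatorname{div}v)^2\le\E\sum_{k,l}(\partial_lv_k)^2\le2\Omega^2\,\E\langle\Gamma_1z,z\rangle+2\,\E\sum_l\langle\Gamma\partial_lz,\partial_lz\rangle .
\]
On $\{\chi>0\}$ we have $\frac12I\le\Gamma\le\frac32I$, and for every vector $y$,
\[
\sum_l|(\partial_l\Gamma)y|^2\le\frac{4\pi\Omega^3}n\langle(\Gamma+\Gamma_1)y,y\rangle\le C\Omega^2(1+\|\Gamma_1\|_{op})|y|^2 .
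\]
Summing over an orthonormal basis bounds $\sum_l\|\partial_l\Gamma\|_{HS}^2$ by $Cd\,\Omega^2(1+\|\Gamma_1\|_{op})$. Moreover, almost everywhere on this set,
\[
\partial_lz=(\partial_l\chi)\Gamma^{-1}u-\chi\Gamma^{-1}(\partial_l\Gamma)\Gamma^{-1}u,\qquad|\partial_l\chi|\le4\|\partial_l\Gamma\|_{HS}\mathbf 1_{\{\chi<1\}},
\]
while $\partial_lz=0$ almost everywhere outside it. Since $d\,\PP(\chi<1)^{1/2}\le C$, we conclude that
\[
\E(\operatorname{div}v)^2\le C\Omega^2|u|^2\,\E\big[(1+\|\Gamma_1\|_{op})(1+d\,\mathbf 1_{\{\chi<1\}})\big]\le C|u|_0^2 .
\]
So $\mu_0$ is $C$-smooth for $|\cdot|_0$.

\emph{Step 3: from $\mu_i$ to $\mu_{i+1}=p*\mu_i^{*6}$.} Only smoothness needs proof. In this step $V^*$ carries the Euclidean norm $|\cdot|=|\cdot|_{i+1}$, for which $\mu_i$ is $CK$-smooth by (\ref{norms}). Let $|\phi|\le1$ and $\Psi(z)=\int\phi(z+\cdot)\,d\mu_i^{*6}$. By Lemma \ref{tensor}, $\|\nabla^k\Psi\|_{HS}\le CK^k$ for $k\le6$. We must show that $|\E\partial_u\Psi(\xi)|\le C$ when $|u|=1$.

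With independent copies $\tau_l$ of $\tau$, put $h_l=n^{-1/2}(\delta_{\theta_l+L_{i+1}\tau_l}-\delta_{\theta_l})$. These vectors are i.i.d.\ and centred. By the definition of the norm, $n\E[h_l\otimes h_l]=I$. By (\ref{incr}) and (\ref{small}), $|h_l|\le\beta:=CK^{-2}$. The pair $(\xi,h_l)$ has the same law as $(\xi+h_l,-h_l)$, so
\begin{equation}\label{exch}
\Big|\E\sum_l\langle u,h_l\rangle\big(\Psi(\xi+h_l)-\Psi(\xi)\big)\Big|=2\Big|\E\Big[\Psi(\xi)\sum_l\langle u,h_l\rangle\Big]\Big|\le2 .
\end{equation}

Let $T_k=\sum_l\langle u,h_l\rangle h_l^{\otimes k}$. By Taylor's formula, the expectation on the left of (\ref{exch}) equals $\sum_{k=1}^5\E\langle T_k,\nabla^k\Psi(\xi)\rangle/k!$, up to an error of at most
\[
CK^6\beta^5\,n\E\big[|\langle u,h_1\rangle|\,|h_1|\big]\le CK^6\beta^5\sqrt d\le C .
\]
Here we used $\sqrt d\le K^4$.

We have $\E T_1=u$ and, by independence, $\E\|T_k-\E T_k\|_{HS}^2\le\beta^{2k}$. A $k$-tensor $M$ of unit norm, viewed as a map from vectors to $(k-1)$-tensors, satisfies $|\langle M,h_1^{\otimes k}\rangle|\le\beta^{k-1}|Mh_1|$ and $n\E|Mh_1|^2=1$. So Cauchy--Schwarz gives $\|\E T_k\|_{HS}\le\beta^{k-1}$. Therefore
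\[
|\E\partial_u\Psi(\xi)|\le C+C\beta K+C\sum_{k=2}^5\beta^{k-1}K^k\le C .
\]

\emph{Step 4: conclusion.} Return to the coordinates given by $e$. By (\ref{norms}), $\mu_{12}$ is $C$-smooth for the usual norm of $\mathbb R^d$. So is its dilation $\mu$ by the factor $\sqrt{n/R}\asymp1$.

A Poisson measure with control $R\nu/2$ is the sum of one with control $M_0R\rho/2$ and an independent remainder. Except with probability $C/R$, the former has at least $4m_{12}n$ points. On this event its first $4m_{12}n$ points are i.i.d.\ uniform, and independent of everything else. Let $\mu'$ be the law, restricted to the event, of the contribution to $S_{1/2}$ of all other points and of the compensator. Then $\mu^{*4}*\mu'$ has the required properties.
\end{proof}

\section{An application: frames with shrinking pixels}\label{appl}

The frame bounds of \cite{GM}, recalled in \cite{D}, contain a discretization error $O(\eta)$ when the pixels have length of order $\eta B^{-j}$. It is therefore natural to let $\eta\to0$. Theorem \ref{main} determines what this costs.

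Take $x_q=q\eta/b$ for $q\le d$, where $0<\eta\le1$ and $d\eta/b\le2\pi$. The lifts are $\eta/b$-separated, so $\ell_q^2\le1+2\ell_q/\eta$ and $\ell_q\le3/\eta$. At least $\min\{d,\ell/\eta\}$ centres lie within $\ell/b$ of $x_q$, so $\ell_q\ge\lfloor\min\{\eta^{-1},\sqrt d\}\rfloor$. Combining these bounds with (\ref{ellmax}) and (\ref{geom}) gives
\[
\Delta^2\asymp\frac d\lambda\min\Big\{\frac1\eta,\sqrt d\Big\}+\frac{d^2}R .
\]

For a whole level, $d=Q_j=2\pi B^j/\eta$. If (\ref{S}) holds and $\lambda\ge C$, then, uniformly in $j$ and $\eta$,
\[
d_{TV}(Y,Z)\asymp d_c(Y,Z)\asymp\min\Big\{1,\frac{B^j}{\eta\sqrt R}\Big\},\qquad d_2(Y,Z)\asymp\frac{B^j}{\sqrt{\eta R}} .
\]
Under these assumptions, the Gaussian approximation is valid for all convex confidence regions based on the level if and only if $\eta\gg B^j/\sqrt R$. In the distance $d_2$ it is valid if and only if $\eta\gg B^{2j}/R$.

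\begin{thebibliography}{99}
\bibitem{BC} V. Bally and L. Caramellino, Asymptotic development for the CLT in total variation distance, \emph{Bernoulli} 22 (2016).
\bibitem{Bo} T. Bonis, Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, \emph{Probab. Theory Related Fields} 178 (2020); arXiv:1905.13615.
\bibitem{BE} P. Borwein and T. Erd\'elyi, Nikolskii-type inequalities for shift invariant function spaces, \emph{Proc. Amer. Math. Soc.} 134 (2006).
\bibitem{CD} M. Castaldo and C. Durastanti, Spherical Poisson needlets with shrinking bandwidth, arXiv:2507.05072.
\bibitem{D} C. Durastanti, Quantitative central limit theorems for Mexican needlet coefficients on circular Poisson fields, arXiv:1504.00606.
\bibitem{DMP} C. Durastanti, D. Marinucci and G. Peccati, Normal approximations for wavelet coefficients on spherical Poisson fields, \emph{J. Math. Anal. Appl.} 409 (2014).
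\bibitem{E} T. Erd\'elyi, Bernstein-type inequalities for linear combinations of shifted Gaussians, \emph{Bull. London Math. Soc.} 38 (2006).
\bibitem{FK} X. Fang and Y. Koike, Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls, arXiv:2009.00339.
\bibitem{FSWW} X. Fang, Z.-Y. Su, J. Wang and X. Wang, Sharp fourth-moment Wasserstein CLT bounds, arXiv:2610.35354.
\bibitem{GM} D. Geller and A. Mayeli, Nearly tight frames and space-frequency analysis on compact manifolds, \emph{Math. Z.} 263 (2009).
\bibitem{Ko} V. Koltchinskii, Koml\'os--Major--Tusn\'ady approximation for the general empirical process and Haar expansions of classes of functions, \emph{J. Theoret. Probab.} 7 (1994).
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's and the sample DF. I, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975).
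\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2018.
\bibitem{Li} Z. Ling, The multivariate Berry--Esseen theorem with an absolute constant, arXiv:2611.02195.
\bibitem{PZ} G. Peccati and C. Zheng, Multi-dimensional Gaussian fluctuations on the Poisson space, \emph{Electron. J. Probab.} 15 (2010).
\bibitem{Rio} E. Rio, Upper bounds for minimal distances in the central limit theorem, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45 (2009).
\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).
\bibitem{Zh} M. Zhilova, Sharp and explicit Berry--Esseen inequalities over convex sets, arXiv:2611.13106.
\end{thebibliography}
\end{document}
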